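\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\cut{\mathrm{cut}}

\title{The Price of Dose Escalation: Optimal Approximate Designs and Sharp Efficiency Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Suppose that $n$ doses of a drug and a placebo are given to successive cohorts, that dose $i$ may not be used before cohort $i$, and that the response depends on the treatment and on the cohort. We determine how much precision this safety restriction costs. We find the unique $D$-optimal approximate design for every number of doses and of additional cohorts. Relative to the best unrestricted design, its loss is asymptotic to $3(\pi^2/(2n^2))^{1/3}$. For $A$-optimality, the smallest loss is asymptotic to $(\log^4n/(3\pi^2n^2))^{1/3}$, both for all pairwise comparisons and for comparisons with the placebo. With $s$ additional cohorts, the optimal maximum variance of the dose-placebo comparisons is $1+(1+o(1))\log^2s/(\pi^2s)$ times the variance of a cohort mean, as $s\to\infty$, uniformly in $n\ge s^2$. All these values are attained by explicit designs.
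\bigskip

\emph{Keywords:} dose-escalation studies; approximate designs; block designs; $D$-optimality; $A$-optimality; $MV$-optimality

\section{Introduction}

In a first-in-human study, the doses of a new drug are released one at a time, so that each cohort of volunteers has access to one more dose than its predecessor. This protects the volunteers, but it partly confounds the differences between doses with the differences between cohorts. Two questions follow. Which design is the best one under this restriction? And how much worse is it than the design that would be used if all doses were available from the start?

\cite{Bailey09} posed the problem in terms of block designs and judged designs by the average variance of the pairwise comparisons. She recommended that no treatment should take more than half of a cohort (the halving principle) and that each cohort should contain many treatments (the diversity principle). \cite{HainesClark} and \cite{Duarte} computed optimal designs for particular sizes, by exchange algorithms and by mixed integer programming.

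The closest analytic results are due to \cite{RosaHarman}. For comparisons with the placebo, they obtained the $E$-optimal designs, as well as designs optimal for the latest variance criterion of \cite{Senn09}. They also proved that the \emph{Senn design}, which divides each cohort equally between the placebo and the newest dose, is $MV$-optimal when there is no additional cohort. They left the $MV$-optimal extended designs open. A related minimax problem for platform trials was studied by \cite{Bofill} for two experimental arms. We know of no earlier analytic solution for the $D$- or $A$-criterion over all dose-escalation designs, even to the order of magnitude of the loss.
\bigskip

In this paper, we solve the $D$-optimality problem for all sizes. For the $D$- and $A$-criteria, we find the loss caused by escalation, with its exact leading constant, as the number of doses grows. For the $MV$-criterion, we do the same as the number of additional cohorts grows. In particular, a number of additional cohorts that does not depend on the number of doses removes almost all of the fourfold variance inflation of the Senn design.

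Several ingredients have precedents. The view of an information matrix as a graph Laplacian is surveyed by \cite{BaileyCameron}. Our $D$-optimal designs are quasi-independent tables in the sense of \cite{BFH}, and the equality case of Theorem \ref{tBound} is a form of the spanning tree formula for Ferrers graphs of \cite{Ehrenborg}. The logarithms have the same source as the factorization norm $(1+o(1))\pi^{-1}\log n$ of the triangular matrix of ones. Lemma \ref{lWindow} adapts the nuclear norm argument used for that matrix, see \cite{MNT} and \cite{HKU}. The spectrum of the inverse-square circulant used in Lemma \ref{lGraphs} is classical, see \cite{Calogero}.

\subsection{Notation}

Vectors indexed by treatments have coordinates $0,\ldots,n$. The unit vectors are $e_0,\ldots,e_n$, the vector of ones is $\mathbf 1$, and a contrast is a vector orthogonal to $\mathbf 1$. We write $A^+$ for the Moore--Penrose inverse, $\preceq$ for the Loewner order, $x_+=\max(x,0)$ and $H_N=1+1/2+\cdots+1/N$. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

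\section{The Model}

There are $n\ge2$ doses, numbered increasingly, and the placebo has number $0$. There are $t=n+s$ cohorts of $m$ subjects each. The cases $s=0$ and $s=1$ are the standard and the extended designs of \cite{Bailey09}; we allow any integer $s\ge0$. A subject in cohort $k$ who receives treatment $i$ has the response
$$Y=\mu+\tau_i+\theta_k+\varepsilon,$$
where the effects are fixed and the errors are uncorrelated, with mean zero and variance $\sigma^2$.

An \emph{approximate design} is a non-negative matrix $W=(w_{ik})$ with columns $w_1,\ldots,w_t$, where $w_{ik}$ is the fraction of cohort $k$ that receives treatment $i$. We require
\begin{itemize}
\item[(i)] $w_{ik}=0$ for $i>k$;
\item[(ii)] $\sum_iw_{ik}=1$ for every $k$.
\end{itemize}
We measure amounts of subjects in cohorts and call them masses. The replication of treatment $i$ is $r_i=\sum_kw_{ik}$. The information matrix for the treatments is $C=\diag(r)-WW^T$, so
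\begin{equation}\label{eForm}
x^TCx=\min_{y\in\mathbb R^t}\sum_{i,k}w_{ik}(x_i-y_k)^2 .
\end{equation}
Deleting the row and column of the placebo gives the information matrix $C_0$ for $\tau_1-\tau_0,\ldots,\tau_n-\tau_0$. A design is \emph{feasible} if $C_0$ is non-singular, and $\Xi$ is the set of feasible designs satisfying (i) and (ii). For a contrast $h$, the least-squares estimator of $h^T\tau$ has variance $v(h)\sigma^2/m$, where
\begin{equation}\label{eVar}
v(h)=h^TC^+h=\max_{x:\,Cx\ne0}\frac{(h^Tx)^2}{x^TCx}\ \ge\ \sum_i\frac{h_i^2}{r_i}.
\end{equation}
The inequality follows from $C\preceq\diag(r)$, by taking $x_i=h_i/r_i$.

We minimize the criteria
$$\Psi_D=(\det C_0)^{-1/n},\qquad \Psi_P=\tr(C^+)=\frac1{n+1}\sum_{i<j}v(e_i-e_j),$$
$$\Psi_A=\sum_{i=1}^nv(e_i-e_0),\qquad \Psi_{MV}=\max_{1\le i\le n}v(e_i-e_0).$$
Here $\Psi_P$ and $\Psi_A$ are the $A$-criteria for all pairs and for comparison with the placebo. The $D$-optimal design is the same for both aims, since the product of the non-zero eigenvalues of $C$ is $(n+1)\det C_0$.

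Without (i), it is best to make all cohorts identical, because $C\preceq\diag(r)-rr^T/t$ with equality for such designs. Optimizing over $r$ gives the familiar unrestricted minima
\begin{equation}\label{eFree}
\Psi_D^0=\frac{(n+1)^{1+1/n}}t,\quad \Psi_P^0=\frac{n(n+1)}t,\quad \Psi_A^0=n\Psi_{MV}^0=\frac{n(1+\sqrt n)^2}t .
\end{equation}
The \emph{price of escalation} for a criterion $\Psi$ is $\min_\Xi\Psi/\Psi^0-1$.

Our main tool is the \emph{backlog}
$$B_j=\sum_{i\le j}\sum_{k>j}w_{ik},\qquad j=0,\ldots,n,$$
which is the mass of treatments $0,\ldots,j$ still to be administered after cohort $j$. By (i) and (ii), $B_j=r_0+\cdots+r_j-j$. Thus
\begin{equation}\label{eBack}
B_0=r_0,\qquad B_j=B_{j-1}+r_j-1\quad(1\le j\le n),\qquad B_n=s.
\end{equation}
In a feasible design, all $r_i$ and $B_0,\ldots,B_{n-1}$ are positive. A large backlog ties the cohorts together, but by \eqref{eBack} it can be built up only through unequal replication. The results below balance these two effects.

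\section{$D$-optimality}

\subsection{The Optimal Design}

We call a design \emph{proportional}, with parameters $\alpha_1,\ldots,\alpha_n\in(0,1)$, if
$$w_k=(1-\alpha_k)w_{k-1}+\alpha_ke_k\quad(1\le k\le n),\qquad w_k=w_n\quad(k>n),$$
where $w_0=e_0$. Each new dose takes a share of its cohort, and the older treatments keep their relative proportions. These designs are $D$-optimal even if the replications are prescribed.

\begin{theorem}\label{tBound}
Every design in $\Xi$ satisfies
$$\det C_0\le\prod_{j=1}^n\Big(\frac1{r_j}+\frac1{B_{j-1}}\Big)^{-1},$$
with equality if and only if it is proportional. Any positive numbers $r_0,\ldots,r_n$, $B_0,\ldots,B_{n-1}$ satisfying \eqref{eBack} belong to exactly one proportional design, whose parameters are $\alpha_j=r_j/(1+B_j)$.
\end{theorem}

The proofs of all theorems are in the appendix.

\begin{theorem}\label{tD}
For every $n\ge2$ and $s\ge0$, the $D$-optimal design is unique. It is the proportional design given by the unique solution of \eqref{eBack} and
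\begin{equation}\label{eRec}
r_1=r_0,\qquad \frac1{r_{j+1}}=\frac1{r_j}+\frac1{B_j(1+B_j)}\quad(1\le j<n)
\end{equation}
with $r_0,\ldots,r_n,B_0,\ldots,B_{n-1}>0$. It satisfies $0<w_{ik}\le1/2$ whenever $i\le k$.
\end{theorem}

Hence the $D$-optimal design obeys both principles of \cite{Bailey09}. Starting from $r_0$, the recursions in \eqref{eBack} and \eqref{eRec} generate all the other numbers, and these increase with $r_0$ as long as they are positive. The design can therefore be found by bisection on the single equation $B_n=s$.

\begin{example}
For $n=4$ and $s=0$, we obtain $r_0\approx1.1225$ and the design in Table \ref{tblD}. Relative to it, the Senn design has $D$-efficiency about $0.64$.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$i\backslash k$&1&2&3&4\\ \hline
0&0.5000&0.3043&0.1954&0.1228\\
1&0.5000&0.3043&0.1954&0.1228\\
2&0&0.3915&0.2514&0.1580\\
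3&0&0&0.3578&0.2249\\
4&0&0&0&0.3714
\end{tabular}
\caption{The $D$-optimal standard design for four doses. The entries are the fractions of cohort $k$ given treatment $i$.}
\label{tblD}
\end{table}

\subsection{The Price of Escalation}

\begin{theorem}\label{tDprice}
For fixed $s\ge0$ and $n\to\infty$,
$$\frac{\min_\Xi\Psi_D}{\Psi_D^0}-1\sim3\Big(\frac{\pi^2}{2n^2}\Big)^{1/3}.$$
\end{theorem}

The exponent has a simple explanation. A backlog of order $B$ requires the replications to deviate from one by about $B/n$, which costs $(B/n)^2$. The confounding with cohorts costs about $1/B$. The two costs balance at $B\approx n^{2/3}$. The constant is attained when the backlog, plotted against the dose number, is a rescaled arch of a cycloid.

\section{$A$-optimality}

The $A$-criteria are more sensitive than the determinant to the few poorly estimated contrasts between low and high doses. This changes the order of the loss.

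\begin{theorem}\label{tA}
Let $\Psi$ be $\Psi_P$ or $\Psi_A$. For fixed $s\ge0$ and $n\to\infty$,
$$\frac{\min_\Xi\Psi}{\Psi^0}-1\sim\Big(\frac{\log^4n}{3\pi^2n^2}\Big)^{1/3}.$$
\end{theorem}

The designs constructed in the proof split the treatments into $N-1\approx4n^{1/3}$ groups of consecutive doses. Most subjects of a group are treated together. A small fraction is postponed, and the mass of group $a$ that is treated along with a later group $b$ is proportional to
$$\frac{\sin^2(\pi a/N)\,\sin^2(\pi b/N)}{(\cos(\pi a/N)-\cos(\pi b/N))^2}.$$
Thus old doses are revisited at all time scales, with a frequency that locally decays as the inverse square of the delay. For $\Psi_A$, a fraction $1/(1+\sqrt n)$ of every cohort is also set aside for the placebo.

By contrast, consider any design that gives half of cohort $k$ to dose $k$ for every $k\le n$, such as the Senn design. It has $\tr(C)\le t-n/4$. By the inequalities between the arithmetic, geometric and harmonic means, each of $\Psi_D$, $\Psi_P$ and $\Psi_A$ is then at least $4/3-o(1)$ times its minimum over $\Xi$.

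\section{$MV$-optimality}

Let $V(n,s)=\min_\Xi\Psi_{MV}$. The result of \cite{RosaHarman} says that $V(n,0)=4$, whereas $\Psi^0_{MV}\to1$ as $n\to\infty$ for every fixed $s$. One additional cohort already closes a fixed part of this gap, however long the study is.

\begin{example}\label{exOne}
Let $s=1$. Divide cohort $k$ equally among the placebo and those of the doses $k-1,k$ that lie in $\{1,\ldots,n\}$. Then $C_0\succeq(4I-\Gamma)/9$, where $\Gamma$ is the adjacency matrix of a path. Since $(\Gamma^{2l})_{ii}\le\binom{2l}l$ and odd powers of $\Gamma$ have zero diagonal,
$$V(n,1)\le\frac94\sum_{l\ge0}\binom{2l}l16^{-l}=\frac{3\sqrt3}2<2.6.$$
\end{example}

The next theorem gives the exact rate at which further cohorts close the gap.

\begin{theorem}\label{tMV}
The value $V(n,s)$ is non-decreasing in $n$. As $s\to\infty$, uniformly in $n\ge s^2$,
$$V(n,s)-1\sim\frac{\log^2s}{\pi^2s}.$$
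\end{theorem}

An additional cohort never increases a variance. Consequently, the smallest $s$ for which $V(n,s)\le1+\epsilon$ for every $n$ is asymptotic to $\log^2(1/\epsilon)/(\pi^2\epsilon)$ as $\epsilon\to0$.

\section{Discussion}

For the criteria that average over comparisons, escalation is asymptotically free, and Theorems \ref{tDprice} and \ref{tA} give the leading term of its cost. For the worst comparison with the placebo, the cost is a factor of four in the standard design. Theorem \ref{tMV} gives the number of additional cohorts needed to bring this factor close to one.

Theorems \ref{tBound} and \ref{tD} apply to studies of any size. The other theorems are asymptotic and should not be used as numerical approximations for a handful of doses. They also apply to other experiments in which many treatments become available in sequence. All lower bounds on the criteria hold for exact designs of any cohort size, but the constructions need large cohorts if they are to be rounded accurately. Unlike the Senn design, they also depend on the planned number of doses.

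We have not obtained closed forms for the $A$- or $MV$-optimal designs of a given finite size. In particular, for the case $s=1$ raised by \cite{RosaHarman}, Example \ref{exOne} is only an upper bound.

\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{tBound}]
A design is proportional with parameters $\alpha_j$ exactly when
\begin{equation}\label{eProp}
w_{jk}=\alpha_j\sum_{i\le j}w_{ik}\qquad(1\le j\le n,\ k\ge j).
\end{equation}
Summing over $k\ge j$ forces $\alpha_j=r_j/(r_j+B_{j-1})=r_j/(1+B_j)$. Equivalently, $B_{j-1}=(1-\alpha_j)(1+B_j)$. Together with $B_n=s$, this recursion determines the backlog from the parameters, which proves the last assertion.

Now take any design in $\Xi$ and put $\alpha_j=r_j/(r_j+B_{j-1})$. For $j=1,\ldots,n$, let $x^{(j)}_i$ be $0$ for $i<j$, $1$ for $i=j$ and $\alpha_j$ for $i>j$. In \eqref{eForm}, choose $y_k=0$ for $k<j$ and $y_k=\alpha_j$ for $k\ge j$. This gives
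\begin{equation}\label{eDiag}
x^{(j)T}Cx^{(j)}\le r_j(1-\alpha_j)^2+B_{j-1}\alpha_j^2=\Big(\frac1{r_j}+\frac1{B_{j-1}}\Big)^{-1}.
\end{equation}
Without their zeroth coordinates, the vectors $x^{(j)}$ form a unit triangular matrix $X$. Hadamard's inequality for $X^TC_0X$ proves the bound.

Equality in \eqref{eDiag} means that $x^{(j)}$ has mean $\alpha_j$ in every cohort $k\ge j$, which is \eqref{eProp}. Conversely, assume \eqref{eProp} and let $j<l$. The number $x^{(j)T}Cx^{(l)}$ is the sum of the covariances of the two vectors within the cohorts. In cohorts $k<l$, the vector $x^{(l)}$ vanishes. In cohorts $k\ge l$, the centred vector $x^{(j)}-\alpha_j\mathbf 1$ is supported on $\{0,\ldots,j\}$, where $x^{(l)}$ vanishes. Hence $X^TC_0X$ is diagonal and the bound is attained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tD}]
By Theorem \ref{tBound}, we must minimize
\begin{equation}\label{ePhi}
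\Phi=-\log\det C_0=-\sum_{j=0}^n\log r_j+\sum_{j=1}^{n-1}\log\Big(1+\frac1{B_j}\Big)+\log(1+s)
\end{equation}
over the positive vectors $(B_0,\ldots,B_{n-1})$ for which all $r_j$ given by \eqref{eBack} are positive. This set is non-empty, bounded, open and convex. The function $\Phi$ is strictly convex and tends to infinity at the boundary. Its unique stationary point is therefore its minimizer, and the equations $\partial\Phi/\partial B_j=0$ are \eqref{eRec}.

We have $\alpha_1=1/2$. By \eqref{eRec}, $1/r_{j+1}-1/B_j=1/r_j-1/(1+B_j)>0$, so $\alpha_{j+1}<1/2$ for $j\ge1$. The bounds on $w_{ik}$ follow.
\end{proof}

The lower bounds in Theorems \ref{tDprice}--\ref{tMV} rest on two lemmas. Put
$$K_M=(H_{M+1}-1)^2/\pi^2 .$$

\begin{lemma}\label{lWindow}
Let $0\le j_0\le n-L$ and $1\le M\le L-2$. There is an orthogonal projector $P$ of rank $M$, whose range consists of contrasts supported on $\{j_0+1,\ldots,j_0+L-1\}$, such that every design in $\Xi$ satisfies
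$$\tr(PC^+)\ge K_ML^2\Big/\sum_{j=j_0}^{j_0+L-1}B_j .$$
\end{lemma}

\begin{proof}
Let $Z$ be a standard Brownian bridge on $[j_0,j_0+L]$, extended by zero, and let $G$ be the covariance matrix of $Z(0),\ldots,Z(n)$. For $i\le k$, the expectation of $(Z(i)-Z(k))^2$ is at most the number of $j\in\{j_0,\ldots,j_0+L-1\}$ with $i\le j<k$. Take $x_i=Z(i)$ and $y_k=Z(k)$ in \eqref{eForm}. By (i),
$$\tr(GC)\le S:=\sum_{j=j_0}^{j_0+L-1}B_j .$$

The non-zero block of $G$ is the inverse of the tridiagonal matrix with entries $-1,2,-1$ of order $L-1$. Its $l$-th largest eigenvalue is thus $(2\sin(\pi l/(2L)))^{-2}\ge(L/(\pi l))^2$. The matrix $G'=G-G\mathbf 1\mathbf 1^TG/(\mathbf 1^TG\mathbf 1)$ satisfies $0\preceq G'\preceq G$ and $G'\mathbf 1=0$. By interlacing, its $M$ largest eigenvalues satisfy $\gamma_l\ge(L/(\pi(l+1)))^2$. Corresponding orthonormal eigenvectors $h_l$ are contrasts with the required support.

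Let $P=\sum_{l\le M}h_lh_l^T$. We have $\sum_l\gamma_lh_l^TCh_l\le S$ and $v(h_l)\ge1/(h_l^TCh_l)$. The Cauchy--Schwarz inequality gives $\sum_lv(h_l)\ge(\sum_l\sqrt{\gamma_l})^2/S\ge K_ML^2/S$.
\end{proof}

We use Lemma \ref{lWindow} together with the following observation. If $A\succeq P\succeq0$ and $A\mathbf 1=0$, then $A-P$ is a sum of matrices $hh^T$ with contrasts $h$. Hence \eqref{eVar} gives
\begin{equation}\label{eSplit}
\tr(AC^+)\ge\tr(PC^+)+\sum_{i=0}^n\frac{A_{ii}-P_{ii}}{r_i}.
\end{equation}

Define the rescaled cycloid $\beta$ on $[0,1]$ by
$$x=(\varphi-\sin\varphi\cos\varphi)/\pi,\qquad\beta(x)=\pi^{-2/3}\sin^2\varphi,\qquad0\le\varphi\le\pi .$$
Direct calculation gives
\begin{equation}\label{eCyc}
\beta'=\pi^{1/3}\cot\varphi,\quad\beta''=-\frac1{2\beta^2},\quad\int_0^1(\beta')^2=\pi^{2/3},\quad\int_0^1\frac1\beta=2\pi^{2/3}.
\end{equation}

\begin{lemma}\label{lDual}
Fix $s$ and $\epsilon>0$. There is an integer $q$ with the following property. Let $n\to\infty$, $1\le K=o(n)$, $L=\lfloor n/q\rfloor$ and $S_\nu=\sum_{j=(\nu-1)L}^{\nu L-1}B_j$. Then there are numbers $u_0,\ldots,u_n$, uniformly $O((K/n)^{1/3})$, such that for large $n$ every design in $\Xi$ satisfies
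$$-\sum_iu_i(r_i-1)-\frac14\sum_iu_i^2+\sum_{\nu=1}^q\frac{KL^2}{S_\nu+L}\ge(3\pi^{2/3}-\epsilon)\,n^{1/3}K^{2/3}.$$
\end{lemma}

\begin{proof}
By \eqref{eCyc}, the functional $J(U)=\int_0^1(2\sqrt{U'}-U^2/4)$ equals $3\pi^{2/3}$ at $U=-2\beta'$. Make this function constant near both endpoints and interpolate it on a fine grid. We obtain a continuous non-decreasing $U$, linear with slope $U_\nu$ on $[(\nu-1)/q,\nu/q]$, such that $J(U)>3\pi^{2/3}-\epsilon$.

Put $\gamma=(K/n)^{1/3}$ and $u_i=\gamma U(\min\{i/(qL),1\})$. Summation by parts, using \eqref{eBack}, gives
$$-\sum_iu_i(r_i-1)=u_0-su_n+\sum_{j<n}B_j(u_{j+1}-u_j)=\sum_\nu\frac{\gamma U_\nu}{qL}(S_\nu+L)+O(\gamma).$$
Since $K/(qL)\ge\gamma^3$,
$$\frac{\gamma U_\nu}{qL}(S_\nu+L)+\frac{KL^2}{S_\nu+L}\ge2L\gamma^2\sqrt{U_\nu}.$$
Also, $\sum_iu_i^2=n\gamma^2(\int_0^1U^2+o(1))$. The expression in the lemma is therefore at least $n\gamma^2(J(U)-o(1))$.
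\end{proof}

\begin{proof}[Proof of Theorem \ref{tDprice}]
Since $n\log\Psi_D^0=O(\log n)$, it suffices to show that $\min\Phi\sim3(\pi^2n/2)^{1/3}$. Let $\chi(r)=r-1-\log r$. Because $\sum_j(r_j-1)=s-1$, formula \eqref{ePhi} becomes
$$\Phi=\sum_{j=0}^n\chi(r_j)+\sum_{j=1}^{n-1}\log(1+1/B_j)+O(1).$$

Minimizing over $r$ shows that $2\chi(r)+u(r-1)\ge2\log(1+u/2)-u=-u^2/4+O(|u|^3)$ for small $u$. Moreover, $\log(1+1/B)\ge1/(1+B)$, and the sum of $1/(1+B_j)$ over the indices in $S_\nu$ is at least $L^2/(S_\nu+L)$. Lemma \ref{lDual} with $K=2$ gives $2\Phi\ge(3\pi^{2/3}-\epsilon-o(1))(4n)^{1/3}$ for every $\epsilon>0$. This is the lower bound.

For the upper bound, let $\lambda=(2n^2)^{1/3}$ and
$$B_j=s+\min\Big\{\lambda\beta\Big(\frac{j+1}{n+1}\Big),\ \frac{j+1}2,\ \frac{n-j}2\Big\}.$$
The minimum is a concave function of $j\in[-1,n]$ that vanishes at both ends. Its increments lie in $[-1/2,1/2]$, so $r_j\in[1/2,3/2]$ for $j\ge1$. At distance $d$ from the nearer endpoint, $\beta$ is of order $d^{2/3}$ and $\beta'=O(d^{-1/3})$. Hence the first term gives the minimum except at $O(1)$ indices, which contribute $O(1)$ to $\Phi$. It also follows that $\sum_j|r_j-1|^3=O(\log n)$. The functions $(\beta')^2$ and $1/\beta$ are integrable and monotone on each half of $[0,1]$, so we may replace sums by integrals:
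$$\Phi\le(1+o(1))\Big(\frac{\lambda^2}{2n}\int_0^1(\beta')^2+\frac n\lambda\int_0^1\frac1\beta\Big)=(3+o(1))\Big(\frac{\pi^2n}2\Big)^{1/3}.$$
This is the upper bound.
\end{proof}

The next lemma turns weighted graphs into dose-escalation designs. For symmetric weights $c_{ab}\ge0$, $a\ne b$, on an ordered set of vertices, write
$$\deg_a=\sum_{b\ne a}c_{ab},\qquad\cut_b=\sum_{a<b\le a'}c_{aa'}.$$

\begin{lemma}\label{lLift}
Split $\{0,\ldots,n\}$ into consecutive groups $G_1,\ldots,G_q$ of sizes $g_a\ge1$. Let $\rho_a>0$, $T=\sum_a\rho_a\le t$ and $0<\eta<1$. Suppose that weights $c_{ab}$ satisfy $\deg_1\le\rho_1$, $\deg_a\le\eta\rho_a$ for $a\ge2$, and
\begin{equation}\label{eFit}
\cut_b+\sum_{a\ge b}\rho_a\le s+1+\sum_{a>b}g_a\qquad(1\le b\le q).
\end{equation}
Then there is a design satisfying (i), (ii) and
\begin{equation}\label{eLift}
x^TCx\ge\sum_a\frac{\rho_a}{g_a}\sum_{i\in G_a}(x_i-\bar x_a)^2+(1-\eta)\sum_{a<b}c_{ab}(\bar x_a-\bar x_b)^2
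\end{equation}
for all $x$, where $\bar x_a$ is the mean of $x$ on $G_a$. If $T$ is an integer, the last $T$ cohorts contain mass $\rho_a/g_a$ of each treatment in $G_a$.
\end{lemma}

\begin{proof}
Form batches $1,\ldots,q$. Batch $b$ contains mass $c_{ab}$ of each group $a<b$ and mass $o_b=\rho_b-\sum_{a>b}c_{ab}$ of group $b$. The mass of a group is always shared equally by its treatments. Group $a$ then has total mass $\rho_a$.

Lay the batches in order along $[t-T,t]$, each as a homogeneous mixture on an interval whose length is its mass. Fill $[0,t-T]$ with the placebo. Let cohort $k$ consist of the contents of $[k-1,k]$. The left-hand side of \eqref{eFit} is the total mass of batches $b,\ldots,q$. Hence batch $b$ starts no earlier than $n-1-\sum_{a>b}g_a=\max G_b-1$, which proves (i).

For a mass distribution $w$ on the treatments, the function $\min_y\sum_iw_i(x_i-y)^2$ is homogeneous and superadditive in $w$. By \eqref{eForm}, $x^TCx$ is at least the sum of these functions over the batches. Their within-group parts add up to the first term of \eqref{eLift}. A batch with group masses $m_a$ has the between-group part
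$$\sum_{a<a'}m_am_{a'}(\bar x_a-\bar x_{a'})^2\Big/\sum_am_a .$$
In batch $b\ge2$, keep only the pairs with $a'=b$. The bound $\deg_b\le\eta\rho_b$ implies $\sum_{a<b}c_{ab}\le\eta o_b$, so $o_b/\sum_am_a\ge1-\eta$. This gives the second term.
\end{proof}

We apply Lemma \ref{lLift} to two graphs. For $N\ge4$ and $d\notin2N\mathbb Z$, put
$$\omega(d)=\sum_{j\in\mathbb Z}\frac1{(d+2Nj)^2}=\frac{(\pi/(2N))^2}{\sin^2(\pi d/(2N))},\qquad f_l=\frac{\pi^2l(2N-l)}{2N^2},$$
and let $\psi_a=\sin(\pi a/N)$ for real $a$. Since $f_l-f_1=\pi^2(l-1)(2N-l-1)/(2N^2)$, partial fractions give
\begin{equation}\label{eSums}
\sum_{l=1}^{N-1}\frac1{f_l}\sim\sum_{l=2}^{N-1}\frac1{f_l-f_1}\sim\frac{N\log N}{\pi^2}.
\end{equation}

\begin{lemma}\label{lGraphs}
(a) On $\{1,\ldots,N\}$, let $c_{ab}=\omega(a-b)+\omega(a+b-1)$. The Laplacian $F$ of this graph has eigenvectors $(\cos(\pi l(a-\frac12)/N))_a$ with eigenvalues $f_l$, $0\le l<N$. Moreover, $\deg_a\le5$ and $\cut_b\le\log N+3$.

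(b) On $\{1,\ldots,N-1\}$, let $c_{ab}=\psi_a\psi_b(\omega(a-b)-\omega(a+b))$. Then $c_{ab}\ge0$, $\deg_a\le5\psi_a^2$, $\cut_b\le H_N\psi_{b-1/2}^2$, and
$$\sum_{a<b}c_{ab}(z_a-z_b)^2=\sum_{l=2}^{N-1}(f_l-f_1)\hat z_l^2,\qquad\hat z_l=\sqrt{\frac2N}\sum_a\psi_az_a\sin\frac{\pi la}N .$$
\end{lemma}

\begin{proof}
Consider the operator $y\mapsto(\sum_{d\ne0}(y_a-y_{a+d})/d^2)_a$ on $2N$-periodic sequences. It multiplies a wave of frequency $\varphi=\pi l/N$, $0\le l\le N$, by
$$2\sum_{d\ge1}\frac{1-\cos d\varphi}{d^2}=\pi\varphi-\frac{\varphi^2}2=f_l .$$
On the sequences with $y_{1-a}=y_a$, its matrix is $F$. On the odd sequences, its matrix $F'$ has off-diagonal entries $\omega(a+b)-\omega(a-b)$ and eigenvectors $(\sin(\pi la/N))_a$. The matrix $\diag(\psi)(F'-f_1I)\diag(\psi)$ has zero row sums, so it is the Laplacian of the weights in (b). This proves the spectral statements. The degrees are the diagonal entries of the Laplacians, and their bounds follow from $f_l\le\pi^2/2<5$.

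For $1\le d\le N$, the inequality $\cot^2x\le x^{-2}$ gives $\omega(d)\le d^{-2}+(\pi/(2N))^2$. In (a), $2\,\cut_b$ is the total $\omega$-weight between the arc $\{2-b,\ldots,b-1\}$ of $\mathbb Z_{2N}$ and its complement. A shift by $d$ moves at most $\min\{d,2N-d\}$ points out of an arc. Hence $\cut_b\le\sum_{d=1}^Nd\,\omega(d)\le\log N+3$.

In (b), the weights are non-negative because
$$\sin^2\frac{\pi(a+b)}{2N}-\sin^2\frac{\pi(a-b)}{2N}=\psi_a\psi_b .$$
As $\omega\ge(\pi/(2N))^2$, we also have $c_{ab}\le\psi_a\psi_b/(a-b)^2$. Put $y=\psi_{b-1/2}$. It remains to show, for each $d$, that the sum of $\psi_a\psi_{a+d}$ over the pairs of vertices with $a<b\le a+d$ is at most $dy^2$.

By symmetry, we may assume that the slope $k$ of $\psi$ at $b-\frac12$ is non-negative. Let $p=b-\frac12-a\in\{\frac12,\ldots,d-\frac12\}$. By the concavity of $\psi$,
$$\psi_a\psi_{a+d}\le(y-kp)_+^2+kd\,(y-kp)_+ .$$
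The right-hand side is convex in $p$, so its sum over these values of $p$ is at most its integral over $[0,d]$. The integral equals $dy^2-k^2d^3/6$ if $kd\le y$, and $y^3/(3k)+dy^2/2$ if $kd>y$. In both cases it is at most $dy^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tA}]
Let $E=(n\log^4n/(3\pi^2))^{1/3}$. By \eqref{eFree}, we must prove
$$\min_\Xi\Psi_P=n+(1+o(1))E,\qquad\min_\Xi\Psi_A=n+2\sqrt n+(1+o(1))E .$$

\emph{Lower bounds.} Let $M=\lceil n^{1/3}\rceil$ and $K=K_M\sim\log^2n/(9\pi^2)$. Then $3\pi^{2/3}n^{1/3}K^{2/3}\sim E$ and $M=o(E)$. Fix $\epsilon>0$ and take $q,L,u_i$ from Lemma \ref{lDual}. Let $P$ be the sum of the projectors of Lemma \ref{lWindow} for $j_0=0,L,\ldots,(q-1)L$. Their supports are disjoint, so $P$ is a projector of rank $qM$, and
\begin{equation}\label{eLow1}
\tr(PC^+)\ge\sum_\nu KL^2/S_\nu .
\end{equation}

The two criteria equal $\tr(AC^+)$ for $A=I-\mathbf 1\mathbf 1^T/(n+1)$ and for $A=\sum_{i\ge1}(e_i-e_0)(e_i-e_0)^T$, respectively. The second matrix dominates the first, which dominates $P$. Put $d_i=A_{ii}-P_{ii}\ge0$ and use
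$$d_i/r_i\ge2\sqrt{d_i(1+u_i)}-(1+u_i)r_i .$$
For $\Psi_P$, we have $d_i\le1$ and $\sum_i(1-\sqrt{d_i})\le\sum_i(1-d_i)=qM+1$. Expanding $\sqrt{1+u_i}$ and using $\sum_ir_i=n+s$, we obtain
\begin{equation}\label{eLow2}
\sum_i\frac{d_i}{r_i}\ge n-\sum_iu_i(r_i-1)-\frac14\sum_iu_i^2-o(E).
\end{equation}
For $\Psi_A$, the same calculation applies, except that $d_0=n$. This adds $2\sqrt n+O(1+\sqrt n|u_0|)=2\sqrt n+o(E)$ to the right-hand side. Now insert \eqref{eLow1} and \eqref{eLow2} into \eqref{eSplit}, apply Lemma \ref{lDual}, and let $\epsilon\to0$.

\emph{Construction.} Let $n$ be large and put
$$N=\lceil4n^{1/3}\rceil,\quad\Lambda=\log N,\quad T=n-2N,\quad\lambda=(n\Lambda/\pi^2)^{2/3},\quad\kappa=\lambda/H_N .$$
We use $N-1$ groups, the masses $\rho_a=2T\psi_a^2/N$, which sum to $T$, and $\kappa$ times the weights of Lemma \ref{lGraphs}(b). The degree conditions of Lemma \ref{lLift} hold with $\eta=5\kappa N/(2T)=O(\Lambda^{-1/3})$.

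To choose the group sizes, let $D_0=D_{N-1}=0$, let $D_b=\rho_b+\lambda\psi_{b-1/2}^2$ for $1\le b\le N-2$, and put $\delta_a=D_{a-1}-D_a$. We have $T/N=o(\lambda)$ and $D_1,D_{N-2}=O(\lambda/N^2)$. Taylor's formula therefore gives, uniformly in $a$,
\begin{equation}\label{eDelta}
|\delta_a|\le\frac{2\pi\lambda}N\psi_a\Big(\Big|\cos\frac{\pi a}N\Big|+o(1)\Big)+O\Big(\frac\lambda{N^2}\Big)=O\Big(\frac{\lambda\psi_a}N\Big).
\end{equation}
The numbers $\rho_a+\delta_a$ sum to $T$. They can be negative only if $\psi_a=O(\lambda/n)$. There are $O(\Lambda^{2/3})$ such indices, each with $|\delta_a|=O(\Lambda^{4/3})$. Hence the integers $\lfloor(\rho_a+\delta_a)_+\rfloor+1$ have a sum between $T$ and $T+2N$. Increase each of them by at most $3$ to obtain sizes $g_a\ge1$ with sum $n+1$. Then
$$g_a\ge\rho_a+\delta_a,\qquad|g_a-\rho_a|\le|\delta_a|+4 .$$
Since $\lambda/N^2\to\infty$, the bound \eqref{eDelta} also holds for $|g_a-\rho_a|$.

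For $b\le N-2$, we have $\sum_{a>b}(g_a-\rho_a)\ge D_b\ge\rho_b+\cut_b$. For $b=N-1$, we have $\rho_b+\cut_b\le2\rho_b\le4\pi^2n/N^3<1$. Thus \eqref{eFit} holds, and Lemma \ref{lLift} provides a design. It is feasible, because the right-hand side of \eqref{eLift} vanishes only for constant $x$.

\emph{Variances.} Let $p_i=\rho_a/(g_aT)$ for $i\in G_a$. With $z_a=\bar x_a$, the sine expansion of $\psi_az_a$ gives
$$\bar x_a-p^Tx=\frac1{\psi_a}\sqrt{\frac2N}\sum_{l=2}^{N-1}\hat z_l\sin\frac{\pi la}N .$$
Write $x_i-p^Tx=(x_i-\bar x_a)+(\bar x_a-p^Tx)$. By \eqref{eVar}, \eqref{eLift} and the Cauchy--Schwarz inequality, for $i\in G_a$,
$$v(e_i-p)\le\frac{g_a}{\rho_a}+\frac{v_a}{1-\eta},\qquad v_a=\frac2{\kappa N\psi_a^2}\sum_{l=2}^{N-1}\frac{\sin^2(\pi la/N)}{f_l-f_1}.$$

We sum the two terms over $i$. From \eqref{eDelta} and $\sum_a\psi_a^{-2}=O(N^2)$,
$$\sum_a\frac{g_a^2}{\rho_a}=2(n+1)-T+\sum_a\frac{(g_a-\rho_a)^2}{\rho_a}\le n+O(N)+(1+o(1))\frac{\pi^2\lambda^2}n .$$
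From \eqref{eSums},
$$\sum_a\rho_av_a=\frac{2T}{\kappa N}\sum_{l=2}^{N-1}\frac1{f_l-f_1}\sim\frac{2n\Lambda^2}{\pi^2\lambda}=\frac{2\pi^2\lambda^2}n .$$
Also, $v_a=O(\Lambda^2/(\lambda\psi_a^2))$, so $\sum_a|g_a-\rho_a|v_a=O(\Lambda^2\sum_a1/(N\psi_a))=O(\Lambda^3)$. Since $3\pi^2\lambda^2/n\sim E$ and $N=o(E)$, we conclude that
$$\Psi_P=\sum_iv\Big(e_i-\frac{\mathbf 1}{n+1}\Big)\le\sum_iv(e_i-p)\le n+(1+o(1))E .$$

For $\Psi_A$, replace each $w_k$ by $(1-\zeta)w_k+\zeta e_0$, where $\zeta=1/(1+\sqrt n)$. Before this change, the last $T$ columns have the average $p$. The new information matrix $C'$ therefore satisfies
$$\frac{x^TC'x}{1-\zeta}=x^TCx+\zeta\sum_k(x_0-w_k^Tx)^2\ge x^TCx+\zeta T(x_0-p^Tx)^2 .$$
Hence the new variance of $e_i-e_0$ is at most $(v(e_i-p)+1/(\zeta T))/(1-\zeta)$. Summing over $i\ge1$ gives $\Psi_A\le n+2\sqrt n+(1+o(1))E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMV}]
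\emph{Monotonicity.} In a design for $n+1$ doses, replace dose $1$ by the placebo, delete the first cohort and renumber. This gives a design for $n$ doses with the same $s$. Its quadratic form is the old one restricted to $x_1=x_0$. By \eqref{eVar}, no remaining dose-placebo variance increases.

\emph{Lower bound.} By monotonicity, we may take $n=s^2$. Let $L=\lfloor s^2/\log^3s\rfloor$, $M=\lfloor L/s\rfloor$ and $K=K_M\sim\log^2s/\pi^2$. Fix $\zeta\in(0,1)$, put $\epsilon=\zeta K/s$, and suppose that a design has $\Psi_{MV}\le1+\epsilon$. By \eqref{eVar}, $r_j\ge1/(1+\epsilon)$, so $B_{j-1}\le B_j+\epsilon$ for $1\le j\le n$.

Consider $0\le j_0\le n-L$ with $B_{j_0+L}\le s$. Then $B_j\le s+L\epsilon=(1+o(1))s$ for $j_0\le j\le j_0+L$. Take $P$ from Lemma \ref{lWindow}, and let $A=\sum_{i=j_0+1}^{j_0+L}(e_i-e_0)(e_i-e_0)^T$. We have $A\succeq P$, because $x^TPx=\|P(x-x_0\mathbf 1)\|^2\le x^TAx$. In \eqref{eSplit}, omit the term $i=0$ and use $(1-P_{ii})/r_i\ge2(1-P_{ii})-r_i$. With \eqref{eBack}, this yields
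$$L(1+\epsilon)\ge\frac{KL}{s+L\epsilon}+L-2M+B_{j_0}-B_{j_0+L}.$$
Therefore,
$$B_{j_0}\le B_{j_0+L}-(1-\zeta-o(1))KL/s ,$$
where the $o(1)$ term does not depend on $j_0$ or on the design. Starting from $B_n=s$, we can apply this inequality $\lfloor n/L\rfloor$ times. The backlog falls by at least $(1-\zeta-o(1))Ks$, which exceeds $s$ for large $s$. This is impossible, so $V(n,s)>1+\zeta K/s$ for large $s$. Let $\zeta\to1$.

\emph{Upper bound.} Fix $\zeta\in(0,1)$ and put
$$\Lambda=\log s,\qquad g=\lceil s/\sqrt\Lambda\rceil,\qquad N=\lceil s/\Lambda^2\rceil,\qquad\kappa=\frac{\zeta s}{\log N+3}.$$
By monotonicity, we may assume that $gN$ divides $n$. The placebo alone forms the first group. The doses form groups of size $g$, and these are divided into stages of $N$ consecutive groups. Within each stage, use $\kappa$ times the weights of Lemma \ref{lGraphs}(a). Join every dose group to the placebo with weight $\Lambda$. All other weights are zero.

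Let $v_1,\ldots,v_N$ be the diagonal entries of $(\kappa F+\Lambda I)^{-1}$, and let $\bar v$ be their mean. By \eqref{eSums},
$$\bar v\le\epsilon:=\frac1{N\Lambda}+\frac1{N\kappa}\sum_{l=1}^{N-1}\frac1{f_l}\sim\frac{\Lambda^2}{\pi^2\zeta s}.$$
The normalized eigenvectors of $F$ have squared entries at most $2/N$, so $0\le v_a\le2\bar v$. Give the $a$-th group of each stage the mass
$$\rho_a=g(1+v_a-\bar v)-\Lambda ,$$
and give the placebo the mass $\Lambda n/g$, which equals its degree. The total mass is $n\le t$. Each dose group has mass $(1+o(1))g$ and degree at most $5\kappa+\Lambda=o(g)$. We may thus take $\eta=o(1)$.

Condition \eqref{eFit} is immediate for the placebo. Consider a dose group that is followed by $k$ further groups. Its cut is at most $\zeta s+(k+1)\Lambda$. The numbers $\rho_a+\Lambda-g$ are at most $g\epsilon$ and sum to zero over each stage. Hence the left-hand side of \eqref{eFit} is at most
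$$\zeta s+(k+1)g+gN\epsilon=kg+\zeta s+o(s),$$
and \eqref{eFit} holds for large $s$.

Take the design of Lemma \ref{lLift}, which is feasible by \eqref{eLift}. For a dose $i$ in the $a$-th group of a stage, write $x_i-x_0=(x_i-\bar x_a)+z_a$, where $z_a=\bar x_a-x_0$. The edges meeting this stage contribute $(1-\eta)z^T(\kappa F+\Lambda I)z$ to \eqref{eLift}. Since $\Lambda/g=o(\epsilon)$, the Cauchy--Schwarz inequality gives
$$v(e_i-e_0)\le\frac g{\rho_a}+\frac{v_a}{1-\eta}=(1-v_a+\bar v)+v_a+o(\epsilon)\le1+(1+o(1))\epsilon .$$
The bound is uniform in $i$ and $n$. Letting $\zeta\to1$ completes the proof.
\end{proof}

\end{document}
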